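# Exact Laws for Random Mean Payoff Games on Undirected Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean payoff games on bipartite graphs whose edges can be traversed in both directions, with a separate random gain for each direction. Suppose the graph is finite, the gains are independent, and the two gains of each edge have the same continuous law. Then the set of positions lost by the player to move is distributed exactly as the maximum weight independent set for i.i.d. exponential vertex weights. For Gumbel gains, the whole value vector is distributed as the logarithm of the solution of a load balancing problem. We apply these identities to $\mathbb Z^d$-periodic graphs with i.i.d. gains. For Gumbel gains the game has a value in every dimension. For every continuous law, the game stopped at its first cycle has no draws if $d\le2$, while for each $d\ge3$ there are periodic graphs with draw probability arbitrarily close to one.

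## 1 Introduction

This paper determines the distribution of the solution of a random mean payoff game (MPG) on an arbitrary finite undirected bipartite graph. Its starting point is a result of Svensson and Vorobyov [22]: a game on a complete bipartite graph is solved by minimizing one linear function over a polyhedron of slack constraints. The coefficients of that function are unknown. We show that for Gumbel gains a smoothed version of the unknown objective has a very simple law.

We consider three questions.

1. What is the law of the winning regions, and how does it depend on the law of the weights?
2. Can the joint law of all values be described by an optimization problem with no adversary?
3. What happens on an infinite lattice?

For Gumbel gains, the value vector has the law of the logarithm of the balanced load vector for independent exponential vertex masses (Theorem 1). This load vector solves a convex quadratic program. For independent gains with the same continuous law in both directions of each edge, the losing positions have the law of the maximum weight independent set for these masses (Theorem 2). In distribution, the game is therefore solved by one totally unimodular linear program with a known random objective. Theorem 2 also covers arbitrary fixed generic weights on randomly oriented edges.

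These identities make methods from disordered spin systems available for games. On periodic graphs with i.i.d. gains we prove that the Gumbel game has a value (Theorem 3). For all continuous laws we prove that there are no draws in dimension at most two (Theorem 4), and that draws prevail on certain graphs in every higher dimension (Theorem 5).

Work on MPGs has mostly concerned algorithms. Strongly polynomial bounds have recently been obtained (see [5]), and there are average-case [3] and smoothed analyses [16, 17]. These do not give the law of the solution. Mathieu and Wilson [18] studied the one-player value on the complete graph, and Cover [6] found a distribution-free formula for the sign of the value of a matrix game. Independent sets with exponential weights were studied in [11]. On lattices, Garnier and Ziliotto [12] proved that i.i.d. games have a limit value when every move advances in a fixed direction. Without this orientation the question is much harder [20], and our games are not oriented. For combinatorial games on random boards, draws have been related to maximum matchings [4] and to the hard-core model [15]. The latter paper also finds a change of behaviour between dimensions two and three. Our lattice proofs adapt ideas developed for the random field Ising model [1, 7, 9].

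## 2 Preliminaries

### 2.1 Arenas and Slack Constraints

An *arena* is a bipartite graph $H=(V,E)$ without isolated vertices, with sides $V_{\max}$ and $V_{\min}$. Arenas are finite until Section 5. We put $p=|V_{\max}|$ and $q=|V_{\min}|$, and write $i$ for Max vertices and $j$ for Min vertices.

Each edge $ij$ carries two real *gains*. Max may move from $i$ to $j$ with weight $g_{ij}$, and Min may move from $j$ to $i$ with weight $-h_{ij}$. We write $\lambda(v)$ for the value of $v$ per round of two moves, that is, twice the usual mean payoff value.

The *slack constraints* at level $t$ are
$$x_i+t\ge y_j+g_{ij},\qquad x_i\ge y_j+h_{ij}\qquad(ij\in E).\tag{1}$$
For $t=0$ these are the constraints of [22]. The first belongs to the move $i\to j$ and the second to $j\to i$. A move is *tight* if its constraint holds with equality. We call a solution *tight* if every vertex of either player has a tight move.

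We use three classical facts [8, 13].

- Both players have positional strategies that are optimal from every vertex.
- The *first-cycle game*, which stops when a cycle closes and pays its weight per round, has the same values.
- The function $\lambda$ is identically $t$ if and only if (1) has a tight solution.

### 2.2 Balanced Allocations

Give every vertex a *mass* $X_v>0$. An *allocation* is a vector $f\in\mathbb R^E_{\ge0}$ with $\sum_i f_{ij}=X_j$ for all $j$. Its *loads* are
$$\rho(i)=\frac1{X_i}\sum_j f_{ij},\qquad \rho(j)=\min_{i:\,ij\in E}\rho(i).$$
It is *balanced* if $f_{ij}>0$ implies $\rho(i)=\rho(j)$; see [10, 14]. This is the optimality condition for minimizing $\sum_iX_i\rho(i)^2$ over allocations. So balanced allocations exist, and by strict convexity they all have the same loads. From now on $\rho$ denotes these loads. They are positive, since each $j$ sends mass to a vertex of load $\rho(j)$, and $\rho(i)\ge\rho(j)$ on every edge.

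Let $K(H)$ be the cone of vertex sums $(\sum_{e\ni v}f_e)_{v\in V}$ of vectors $f\ge0$. Then $\rho\equiv e^t$ if and only if $\big((e^tX_i)_i,(X_j)_j\big)\in K(H)$.

**Proposition 1.** *If $\rho$ never equals $1$, then $I=\{i:\rho(i)<1\}\cup\{j:\rho(j)>1\}$ is an independent set of maximum total mass.*

*Proof.* It is independent because $\rho(i)\ge\rho(j)$ on edges. For a balanced $f$ put $f'_{ij}=f_{ij}/\max(1,\rho(i))$. The sum of $f'$ at any vertex $v$ is at most $X_v$, so every vertex cover has mass at least $\sum_e f'_e$. That sum equals $X_v$ for $v\notin I$, and each edge with $f'_e>0$ has exactly one end outside $I$. Hence $V\setminus I$ is a minimum vertex cover. □

### 2.3 Blocks

The *blocks* of a function on $V$ are the components that remain after deleting the edges whose ends have different function values. Values and loads are assembled from their blocks by the same rule.

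**Proposition 2.** *Let $\psi$ be either $\lambda$ or $\log\rho$. Let $\Pi$ be a partition of $V$ into connected sets, and let $t_B$, $B\in\Pi$, be real numbers. Then $\psi$ has blocks $\Pi$ and equals $t_B$ on each $B$ if and only if:*

1. *each induced graph $H[B]$ is an arena, and its own function $\psi$ is identically $t_B$;*
2. *$t_B>t_{B'}$ whenever a Max vertex of $B$ is adjacent to a Min vertex of $B'\ne B$.*

*Proof.* Both functions satisfy $\psi(i)\ge\psi(j)$ on edges, so condition 2 is necessary.

Optimal positional strategies move only between vertices of equal value. They therefore restrict to each block and guarantee $t_B$ there. Conversely, assume 1 and 2, and let Max play an optimal positional strategy of each $H[B]$. Only Min can leave a part, and doing so increases $t_B$. So the play eventually stays in one part, and Max secures at least $t_B$ from $B$. The argument for Min is symmetric.

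A balanced allocation vanishes between blocks and is positive on some edge at every vertex. Its restrictions give condition 1 for $\log\rho$. Conversely, under 1 and 2 the union of balanced allocations of the parts is balanced in $H$. □

## 3 The Law of the Value Vector

A *standard Gumbel* variable has distribution function $\exp(-e^{-s})$.

**Definition 1 (Gumbel Game).** *Fix rates $u_v>0$ for $v\in V$ and offsets $a_e\in\mathbb R$ for $e\in E$. The Gumbel game has gains*
$$g_{ij}=a_{ij}+\log u_i+G_{ij},\qquad h_{ij}=a_{ij}+\log u_j+G'_{ij},$$
*where all $G_{ij},G'_{ij}$ are independent standard Gumbel variables.* □

**Theorem 1 (Law of the Values).** *On every finite arena, and for all rates and offsets, the vector $(\lambda(v))_{v\in V}$ of the Gumbel game has the same law as $(\log\rho(v))_{v\in V}$, where the masses $X_v$ are independent and exponential with rates $u_v$.*

In particular the law does not depend on the offsets. The proof computes the density of the tight solution, in the manner of the Kac–Rice formula, and then replaces that solution by an objective function.

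### 3.1 Tight Solutions and Objective Functions

In this subsection $H$ is connected. We fix a Max vertex $i_0$ and normalize $x_{i_0}=0$. A *selection* is a choice of one move at each vertex such that the chosen moves contain exactly one cycle. Let $\ell$ be the number of Max vertices on that cycle. The second part of the next proposition is known [2, 16].

**Proposition 3.** *Making the moves of a selection tight defines a linear map from $(x,y,t)$ to the selected gains, with determinant $\pm\ell$. In the Gumbel game, almost surely there is at most one triple $(x,y,t)$ giving a tight solution, and its tight moves form a selection.*

*Proof.* The weights around the cycle add up to $\ell t$. Replace the gain of one Max move on the cycle by this sum, which is a unimodular change. The other moves form a spanning tree, whose incidence matrix without the column $i_0$ has determinant $\pm1$. This proves the first claim.

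The level $t$ of a tight solution is the value, so it is unique. Let $\delta$ be the difference of two tight solutions $(x,y)$ and $(x',y')$, and let $U$ be the set where $\delta$ is largest. At $i\in U$ take a move tight for $(x,y)$, and at $j\in U$ a move tight for $(x',y')$. By (1), these moves stay in $U$ and are tight for both solutions. So $U$ contains a cycle of weight $t$ per round. The same holds for the set where $\delta$ is smallest. Distinct cycles almost surely have distinct means, so $\delta$ is constant, and hence zero.

For the same reason, any choice of one tight move per vertex is a selection. It determines $(x,y,t)$ from the selected gains. The other gains are independent of these and continuous, so almost surely no other move is tight. □

For a point $(x,y)$ define
$$f_{ij}=e^{a_{ij}+y_j-x_i},\qquad b_v=\sum_{e\ni v}f_e,\qquad Z(f)=\sum_{T}\prod_{e\in T}f_e,\tag{2}$$
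where $T$ ranges over the spanning trees of $H$. On $K(H)$ we have $\sum_ib_i=\sum_jb_j$, so we use $(b_v)_{v\ne i_0}$ as coordinates. The following is a form of matrix scaling [21].

**Proposition 4.** *The map $(x,y)\mapsto b$ is a diffeomorphism onto the interior of $K(H)$, with Jacobian $\pm Z(f)$.*

*Proof.* Put $z_i=-x_i$ and $z_j=y_j$. The map is the gradient of $\Psi(z)=\sum_{ij}e^{a_{ij}+z_i+z_j}$. After changing the signs of its Max rows and columns, the Hessian of $\Psi$ is the reduced Laplacian with conductances $f$. It is positive definite, and its determinant is $Z(f)$ by the matrix-tree theorem. So the map is a diffeomorphism onto an open subset of $K(H)$.

An interior point $b$ is the vector of vertex sums of some strictly positive $f^0$. With $s_{ij}=z_i+z_j$ we have
$$\Psi(z)-\langle b,z\rangle=\sum_e\big(e^{a_e+s_e}-f^0_es_e\big).$$
This tends to infinity with $\|z\|$, because $z\mapsto s$ is injective. Its minimizer is mapped to $b$. □

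*Remark 1.* Thus $(x,y)$ minimizes $\sum_ib_ix_i-\sum_jb_jy_j+\sum_{ij}e^{a_{ij}+y_j-x_i}$. The linear part has the form of the unknown objective in [22, Proposition 11]. An exponential penalty takes the place of the constraints.

**Proposition 5.** *In the setting of Theorem 1, with $H$ connected, every Borel set $J\subseteq\mathbb R$ satisfies*
$$\mathbb P(\lambda\text{ is constant and lies in }J)=\mathbb P(\log\rho\text{ is constant and lies in }J).$$

*Proof.* At the point $x_i+t-y_j$, the distribution function of $g_{ij}$ is $\exp(-u_ie^{-t}f_{ij})$, and its density is $u_ie^{-t}f_{ij}$ times this. At $x_i-y_j$, the distribution function of $h_{ij}$ is $\exp(-u_jf_{ij})$, and its density is $u_jf_{ij}$ times this.

Fix a selection. By Proposition 3, on the event that it is the set of tight moves of a tight solution, $(x,y,t)$ has density
$$\ell\, e^{-pt}R\prod_{\text{selected moves}}f_e,\qquad\text{where } R=\Big(\prod_vu_v\Big)\exp\Big(-e^{-t}\sum_iu_ib_i-\sum_ju_jb_j\Big).$$
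Up to null sets, these events partition the event that $\lambda$ is constant.

Selections with a marked Max vertex on the cycle are in bijection with pairs consisting of a spanning tree and an arbitrary edge $ij$. Given such a pair, orient the tree towards $i$, add the move $i\to j$, and mark $i$. Therefore
$$\sum_{\text{selections}}\ell\prod f_e=S\,Z(f),\qquad S=\sum_ef_e=\sum_jb_j.$$
So $(x,y,t)$ has density $e^{-pt}S\,Z(f)R$. The factor $Z(f)$ cancels against the Jacobian of Proposition 4. Hence $(b,t)$ has density $e^{-pt}SR$ on $\operatorname{int}K(H)\times\mathbb R$.

Finally put $X_i=e^{-t}b_i$ and $X_j=b_j$. This map is injective, since $e^t=\sum_jX_j/\sum_iX_i$. Replace the coordinate $X_{i_0}$ by $\sum_iX_i=e^{-t}S$, and order the variables as $(b_j)_j,\ t,\ (b_i)_{i\ne i_0}$. The Jacobian matrix is then triangular, with determinant $\pm e^{-pt}S$. So $X$ has density $R=\prod_vu_ve^{-u_vX_v}$ on the image of the map. Up to a null set, this image is the set of masses for which $\rho$ is constant, and there $t=\log\rho$. □

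### 3.2 Proof of Theorem 1 and Two Consequences

*Proof of Theorem 1.* Fix a partition $\Pi$ of $V$ into connected arenas. Different parts involve disjoint sets of gains, and also disjoint sets of masses. By Proposition 2, in either model the law of $(t_B)_{B\in\Pi}$ on the event that the blocks are $\Pi$ is a product of one measure per part, restricted by the inequalities of condition 2. By Proposition 5 the factors are the same in both models. Sum over $\Pi$. □

Call $c\in\mathbb R^E$ *generic* if its alternating sum around every cycle of $H$ is nonzero.

**Corollary 1.** *Let $H$ be connected and all rates be $1$. Let $N$ be the number of vertices of the polyhedron $\{x_i-y_j\ge c_{ij}\ (ij\in E),\ x_{i_0}=0\}$ for any generic $c$. The Gumbel game has constant value with probability $N/\binom{p+q-2}{p-1}$. Given this event, the value has the law of $\log(\Gamma_q/\Gamma_p)$, for independent Gamma variables of shapes $q$ and $p$.*

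*Proof.* Normalize the masses on each side to have sum one. The resulting point is uniform on a product of two simplices and independent of the totals $\Gamma_p,\Gamma_q$. The load is constant exactly when this point lies in $K(H)$, and it then equals $\Gamma_q/\Gamma_p$.

The cone $K(H)$ is tiled by the $N$ cones of objectives minimized at the vertices of the polyhedron. By genericity, each is generated by the incidence vectors of the edges of a spanning tree. By unimodularity, all such cones cut out simplices of equal volume from the product. A triangulation of the whole product has $\binom{p+q-2}{p-1}$ of these simplices [19]. □

**Corollary 2 (Sum Rule).** *Put $\varphi(t)=1/(1+e^t)$. In a Gumbel game with all rates $1$,*
$$\sum_{v\in V}\mathbb E\,\varphi(\lambda(v))=|V_{\max}|.$$

*Proof.* Fix a partition $\Pi$, and let $\mathcal E$ be the event that it is the block partition of $\rho$. By Proposition 2, both $\mathcal E$ and the loads $\rho_B$ on it depend only on the proportions of the masses within each part. The total mass $X(B)$ is independent of these proportions and has mean $|B|$. On $\mathcal E$ we have $X(B\cap V_{\max})=X(B)/(1+\rho_B)$. Thus
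$$\mathbb E[X(B\cap V_{\max});\mathcal E]=|B|\;\mathbb E[(1+\rho_B)^{-1};\mathcal E].$$
Sum over $B$ and $\Pi$, and apply Theorem 1. □

## 4 The Law of the Winning Regions

**Definition 2 (Coin-Oriented Gains).** *Put $c_e=\max(g_e,h_e)$. Random gains are coin-oriented with rates $(u_v)$ if:*

1. *almost surely $c$ is generic and $g_e\ne h_e$ for all $e$;*
2. *given $c$, the events $\{g_{ij}>h_{ij}\}$ are independent, with probabilities $u_i/(u_i+u_j)$.* □

The main example is that of independent gains where $g_{ij}$ and $h_{ij}$ have distribution functions $F_{ij}^{u_i}$ and $F_{ij}^{u_j}$, with $F_{ij}$ continuous. Indeed, $-\log F_{ij}$ turns them into exponential variables of rates $u_i$ and $u_j$, whose minimum is independent of which one attains it. This includes every Gumbel game. With $u\equiv1$ it includes all independent gains having the same continuous law in both directions of each edge. The definition also allows any fixed generic $c$.

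Let $L=\{i:\lambda(i)<0\}\cup\{j:\lambda(j)>0\}$ be the set of positions lost by the player to move.

**Theorem 2 (Law of the Losing Positions).** *On every finite arena with coin-oriented gains, almost surely no value is zero. The set $L$ has the law of the maximum weight independent set of $H$ for independent exponential vertex weights with rates $u_v$.*

*Proof.* Define a *reduced game* by keeping on each edge only the move with the larger gain. A player who cannot move loses. Otherwise the sign of the first cycle decides. Its weight is an alternating sum of $c$ around a cycle of $H$, so it is nonzero.

Let $\sigma$ be an optimal positional strategy of Max in the original game. It keeps the play inside $\{\lambda\ge0\}$, and all cycles it allows there are nonnegative. It uses only kept moves there: if it chose $i\to j$ with $g_{ij}<h_{ij}$, Min could return along the same edge forever. So Max wins the reduced game from $\{\lambda\ge0\}$. Likewise Min wins it from $\{\lambda\le0\}$.

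It follows that no value is zero, and that $L$ is determined by the kept moves and the signs of the alternating sums of $c$. Hence the conditional law $Q(c)$ of $L$ given $c$ depends on $c$ only through these signs.

Fix a generic $c$ and take the Gumbel game with offsets $Mc$. Its vector of larger gains is $Mc+\zeta$, where $\zeta$ does not depend on $M$. By Theorem 1 and Proposition 1, $\mathbb E\,Q(Mc+\zeta)$ is the law of the maximum weight independent set, which is almost surely unique. This holds for every $M$, and $\mathbb E\,Q(Mc+\zeta)\to Q(c)$ as $M\to\infty$. □

For example, on $K_{p,q}$ with i.i.d. continuous gains, Max wins with probability
$$\mathbb P(\Gamma_q>\Gamma_p)=2^{1-p-q}\sum_{k<q}\binom{p+q-1}{k}.$$
This is the expression that Cover [6] found for matrix games.

*Remark 2.* The form of the probabilities in Definition 2 matters. On a 4-cycle, reversing the sign of the alternating sum changes the winner exactly in the two cyclic orientations. So the law is independent of $c$ only if these orientations are equally likely. For independent nondegenerate coins, this forces probabilities of the form $u_i/(u_i+u_j)$.

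## 5 Games on Periodic Arenas

An infinite arena is *$d$-periodic* if it is locally finite, its vertex set is $\mathbb Z^d$ times a finite set, and translations preserve edges and owners. From now on all gains $g_e,h_e$ are i.i.d. with a continuous distribution function $F$.

For finite $T\subset V_{\min}$, let $H^-(T)$ be the arena induced by $T$ and its neighbours. Min keeps all his moves there, so whatever Max guarantees in $H^-(T)$ he also guarantees in any larger subarena, and in $H$. Let $\lambda^-(v)$ be the supremum of the values of $v$ in these arenas. Symmetrically, define $H^+(T)$ for finite $T\subset V_{\max}$, and let $\lambda^+(v)$ be the infimum of the corresponding values.

Playing the strategies against each other shows that $\lambda^-\le\lambda^+$. If equality holds at $v$, the common number is the *value* $\lambda(v)$. Each player can then guarantee it up to any $\varepsilon>0$ while confining the play to a finite set.

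In the first-cycle game on $H$, the sign of the cycle decides the winner, and an infinite self-avoiding play is won by nobody. A vertex is *drawn* if neither player can force a win from it. By König's lemma, a winning strategy visits only finitely many vertices. So Max wins from $v$ if and only if $\lambda^-(v)>0$, and Min wins if and only if $\lambda^+(v)<0$. Each of these disjoint events is an increasing union of events in finite arenas. Theorem 2 gives the following.

**Corollary 3.** *The probabilities that a vertex is won by Max, won by Min, or drawn do not depend on the continuous law $F$.* □

### 5.1 Existence of the Value

**Theorem 3.** *On every $d$-periodic arena with i.i.d. standard Gumbel gains, almost surely every vertex has a value.*

*Proof.* Let $B_k$ be the set of vertices over $[-k,k]^d$. Let $H_k^-$ be $H^-(T)$ for the set $T$ of Min vertices within distance one of $B_k$, and define $H_k^+$ symmetrically. Their values satisfy $\lambda_k^-\uparrow\lambda^-$ and $\lambda_k^+\downarrow\lambda^+$.

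Both arenas consist of $B_k$ and $O(k^{d-1})$ further vertices. Subtracting their sum rules gives
$$\sum_{v\in B_k}\mathbb E\big[\varphi(\lambda_k^-(v))-\varphi(\lambda_k^+(v))\big]\le Ck^{d-1}.\tag{3}$$
Each term is at least $\mathbb E[\varphi(\lambda^-(v))-\varphi(\lambda^+(v))]$. This quantity is nonnegative and is the same for all $(2k+1)^d$ translates of $v$ in $B_k$, so it is zero. Since $\varphi$ is strictly decreasing, $\lambda^-(v)=\lambda^+(v)$ almost surely. □

For Gumbel gains, the drawn vertices are therefore those of value zero. The same holds for other laws, including the uniform one.

**Proposition 6.** *If $F$ is continuous and its support is a compact interval, then almost surely every drawn vertex has a value, equal to zero.*

*Proof.* Fix $t>0$. On the interior of the support, the ratio $\log F(s+t)/\log F(s)$ is continuous and below one, and it tends to zero at both ends. So $F(s+t)\ge F(s)^u$ for some $u\in(0,1)$ and all $s$. Thus $g_e-t$ is stochastically dominated by a gain with distribution function $F^u$.

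Apply Theorem 2 with rate $u$ on $V_{\max}$ and rate $1$ on $V_{\min}$. Writing $\hat\lambda$ for values under standard Gumbel gains, we get
$$\mathbb P(\lambda_k^+(v)>t)\le\mathbb P(\hat\lambda_k^+(v)+\log u>0).$$
Let $k\to\infty$. Theorem 3 and Corollary 3 give
$$\mathbb P(\lambda^+(v)>t)\le\mathbb P(\hat\lambda(v)>0)=\mathbb P(\lambda^-(v)>0).$$
Letting $t\downarrow0$, we see that almost surely $\lambda^+(v)>0$ implies $\lambda^-(v)>0$. So $\lambda^+=0$ at drawn vertices. Exchanging the players gives $\lambda^-=0$ there. □

### 5.2 No Draws in the Plane

The next proof combines (3) with the fluctuation argument of Aizenman and Wehr [1].

**Theorem 4.** *On every $d$-periodic arena with $d\le2$ and i.i.d. continuous gains, almost surely no vertex is drawn.*

*Proof.* By Corollary 3 we may assume standard Gumbel gains. By the ergodic theorem, the fractions of $B_k$ with $\lambda=0$ and with $\lambda>0$ converge in probability to their means $\alpha$ and $\beta$. Suppose $\alpha>0$.

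Let $\mathcal E_k$ be the event that $\lambda_k^->0$ on a fraction at least $\beta+\alpha/2$ of $B_k$. Since $\lambda_k^-\le\lambda$, we have $\mathbb P(\mathcal E_k)\to0$.

Put $\theta=M/k$ for a constant $M$. A vertex with $\lambda(v)\ge0$ and $\lambda_k^-(v)\le-\theta$ contributes at least $\varphi(-\theta)-\varphi(0)\ge\theta/5$ inside the expectation in (3), once $k$ is large. For $M$ large enough, the expected number of such vertices is thus at most $\alpha|B_k|/8$. By Markov's inequality there are at most $\alpha|B_k|/4$ of them with probability at least $1/2$. So for large $k$, with probability at least $1/3$, we have $\lambda_k^-+\theta>0$ on a fraction at least $\beta+\alpha/2$ of $B_k$.

Let $\mathbb P'$ be the law obtained by adding $\theta$ to every $g_e$ in $H_k^-$. This adds $\theta$ to $\lambda_k^-$, so $\mathbb P'(\mathcal E_k)\ge1/3$. For one edge, the likelihood ratio has second moment $e^{2\theta}/(2e^\theta-1)=1+O(\theta^2)$. There are $O(k^2)$ edges, so the full likelihood ratio has bounded second moment. The Cauchy–Schwarz inequality gives $\mathbb P'(\mathcal E_k)^2=O(\mathbb P(\mathcal E_k))$, a contradiction. □

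## 6 Draws in Dimension Three and Higher

Let $H_{d,m}$ have $m$ Max vertices and $m$ Min vertices over each site of $\mathbb Z^d$. A Max vertex over $z$ is adjacent to a Min vertex over $z'$ when $\|z-z'\|_1\le1$.

**Theorem 5.** *Let $d\ge3$ and $\varepsilon>0$. For all $m\ge m_0(d,\varepsilon)$ and all i.i.d. continuous gains, each vertex of $H_{d,m}$ is drawn with probability at least $1-\varepsilon$.*

We pass to independent sets by Theorem 2. We then adapt the Peierls argument of Ding and Zhuang [7], which flips the disorder together with the configuration, and the coarse-graining of Fisher, Fröhlich and Spencer [9]. Below, $C$ and $\gamma$ denote positive constants that depend only on $d$ and may change from line to line.

### 6.1 Coarse-Graining

For $A\subset\mathbb Z^d$, let $\partial A$ be the set of sites outside $A$ with a nearest neighbour in $A$. A set is *$*$-connected* if it is connected when sites at $\ell_\infty$-distance one count as adjacent. We use a standard fact [23]: if $A$ is finite and both $A$ and its complement are connected, then $\partial A$ is $*$-connected.

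Let $\mathcal A_n$ be the family of finite sets $A\ni0$ for which $\partial A$ is $*$-connected and has $n$ sites. Tile $\mathbb Z^d$ by a grid of cubes of side $2^r$. Let $A_r$ be the union of the cubes having more than half of their sites in $A$. Thus $A_0=A$.

**Proposition 7.** *Let $d\ge3$, $A\in\mathcal A_n$ and $r\ge0$. Then:*

1. *$|A\triangle A_r|\le Cn2^r$;*
2. *$A_r=\emptyset$ if $4^r>Cn$;*
3. *as $A$ ranges over $\mathcal A_n$, the set $A_r$ takes at most $\exp(Cn(r+1)4^{-r})$ values.*

*Proof.* Let $Q$ be a box with sides at most $w$, and let $e(Q)$ count the lattice edges in $Q$ between $A$ and its complement. Join each ordered pair of sites of $Q$ by changing the coordinates one at a time. Each edge lies on at most $w|Q|$ of these paths, so $|Q\cap A|\,|Q\setminus A|\le w|Q|e(Q)$. Hence
$$\min(|Q\cap A|,|Q\setminus A|)\le2w\,e(Q).\tag{4}$$
At most $2dn$ edges leave $A$. Summing (4) over the cubes proves claim 1.

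Call two face-adjacent cubes a *mixed pair* if exactly one lies in $A_r$. By (4), their union contains at least $2^{r(d-1)}/8\ge4^r/8$ edges leaving $A$. So there are at most $N=\lfloor Cn4^{-r}\rfloor$ mixed pairs. They determine the finite set $A_r$, which proves claim 2.

Each mixed pair is specified by a site of $\partial A$ in it and one of $2d$ directions. The set $\partial A$ is $*$-connected and meets both halves of the first axis, so some lattice walk of length at most $Cn$ from the origin visits all of it. List the specifying sites in the order of this walk, repeating one if necessary to obtain $N$ entries. The successive differences, starting from the origin, have total $\ell_1$-norm at most $Cn$. For $N\ge1$, the number of possible sets $A_r$ is therefore at most
$$1+(2d)^N2^{dN}\binom{Cn+dN}{dN}\le\exp\big(Cn(r+1)4^{-r}\big).\qquad\square$$

### 6.2 The Peierls Argument

*Proof of Theorem 5.* Let $B\ni0$ be a box of sites, and consider $H^-(T)$ for the set $T$ of Min vertices over $B$. Give all vertices of $H_{d,m}$ independent exponential masses of rate one. Let $\xi_z$ and $\eta_z$ be the average masses of the Max and of the Min vertices over $z$.

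A maximum weight independent set contains all or none of the $m$ vertices of one player over a site. Its weight divided by $m$ is thus
$$W=\max\big\{\eta(P)+\xi(M):\ P\subseteq B,\ M\subseteq B\cup\partial B,\ \operatorname{dist}_1(P,M)\ge2\big\}.$$
Let $(P,M)$ be the maximizer. Then $M$ consists of the sites of $B\cup\partial B$ outside $P\cup\partial P$. By Theorem 2, in law, Max wins from the Min vertices over $P$ and from the Max vertices over $P\cup\partial P$, and from no others.

The arena $H_{d,m}$ is invariant under translations and under exchanging the players. It therefore suffices to show that $\mathbb P(0\in P)\to0$ as $m\to\infty$, uniformly in $B$.

**Flipping a region.** For finite $A$, let $W_A$ be the value of $W$ after exchanging $\xi_z$ and $\eta_z$ at all $z\in A$. We claim that if $0\in P$, then for some $n$ and some $A\in\mathcal A_n$,
$$W_A-W\ge\xi(\partial A).\tag{5}$$

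Let $U$ be the infinite component of $\mathbb Z^d\setminus P$. Its complement lies in $B$. Link two sites of this complement if their $\ell_1$-distance is at most two, and let $A$ be the linked component of the origin.

Every nearest-neighbour component of $\mathbb Z^d\setminus U$ is adjacent to $U$. So each has a connected complement, and hence a $*$-connected boundary, which lies in $U$. Two such components at distance two share a boundary site. Thus $\partial A$ is $*$-connected.

A site of $A$ with a neighbour outside $A$ is adjacent to $U$, so it lies in $P$. Consequently $\partial A$ is disjoint from $M$, and the sites of $M\cap A$ have no neighbours outside $A$. Also, $P\setminus A$ is at distance at least three from $A$. It follows that
$$P'=(P\setminus A)\cup(M\cap A),\qquad M'=(M\setminus A)\cup(P\cap A)\cup\partial A$$
is an admissible pair. Its weight after the exchange is $W+\xi(\partial A)$, which proves (5).

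**Concentration.** Let $\xi,\xi'$ be independent copies of $\xi_0$, and let $\psi$ be $1$-Lipschitz. By Jensen's inequality and symmetry, for $|s|\le m/2$,
$$\mathbb E\,e^{s(\psi(\xi)-\mathbb E\psi(\xi))}\le\mathbb E\cosh\big(s(\xi-\xi')\big)=(1-s^2/m^2)^{-m}\le e^{2s^2/m}.$$

Fix finite sets $A,A'$ and condition on the masses outside $A\triangle A'$. Exchanges preserve the law, so $W_A$ and $W_{A'}$ have the same conditional mean. Each is $1$-Lipschitz in each of the remaining $2|A\triangle A'|$ variables. Reveal these variables one at a time, apply the bound above to each martingale increment, and combine the two estimates by the Cauchy–Schwarz inequality. For $0\le s\le m/2$ this gives
$$\mathbb P(W_A-W_{A'}\ge t)\le\exp\Big(-\frac{st}2+\frac{4s^2|A\triangle A'|}m\Big).\tag{6}$$

**Summing over scales.** By Proposition 7 with $r=0$, we have $|\mathcal A_n|\le e^{Cn}$. For each $A\in\mathcal A_n$, the Chernoff bound gives $\mathbb P(\xi(\partial A)\le n/2)\le e^{-\gamma mn}$. So with probability tending to one as $m\to\infty$, we have $\xi(\partial A)>n/2$ for all $n$ and all $A\in\mathcal A_n$.

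On this event, (5) implies
$$\sum_{r\ge0}(W_{A_r}-W_{A_{r+1}})=W_A-W>n/2.$$
Then for some $r$ with $4^r\le Cn$, the $r$-th term is at least $n/(4(r+1)^2)$.

Take $m\ge4$ and apply (6) with $s=\sqrt m\,2^{-3r/2}$. By Proposition 7, for given $n$ and $r$, the probability that some pair $(A_r,A_{r+1})$ has so large a term is at most
$$\exp\Big(Cn(r+1)4^{-r}-\frac{\sqrt m\,n\,2^{-3r/2}}{8(r+1)^2}\Big).$$
The sequence $(r+1)^32^{-r/2}$ is bounded. So for large $m$, the positive term in the exponent is at most half the size of the negative one. Since $4^r\le Cn$, the probability is then at most $\exp(-\gamma\sqrt m\,n^{1/5})$. Altogether,
$$\mathbb P(0\in P)\le\sum_{n\ge1}\Big(e^{(C-\gamma m)n}+Cn\,e^{-\gamma\sqrt m\,n^{1/5}}\Big).$$
This bound does not depend on $B$ and tends to zero as $m\to\infty$. □

For Gumbel or uniform gains, Theorem 3 and Proposition 6 turn this into a statement about mean payoffs. For $d\ge3$ and large $m$, each vertex of $H_{d,m}$ has value exactly zero with probability at least $1-\varepsilon$. On a $2$-periodic arena, by Theorem 4, almost surely from every vertex one player can secure a strictly positive mean gain.

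## 7 Conclusions

On finite undirected bipartite arenas, random mean payoff games agree in law with classical optimization problems. With Gumbel gains the values correspond to load balancing, and with coin-oriented gains the winning regions correspond to a maximum weight independent set. Both identities come from one cancellation: the spanning tree polynomial that counts tight strategy pairs is also the Jacobian of the map from solutions to objective functions.

These are identities in distribution, and they do not give an algorithm for a prescribed instance. Two lattice questions are not settled here. One is whether draws occur on the nearest-neighbour lattice $\mathbb Z^3$ itself. The other is whether, for laws other than Gumbel, the vertices that are not drawn always have a value.
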